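# ON THE UNIVERSALITY OF THE COORDINATE DESCENT METHOD FOR CONVEX ESSENTIALLY SMOOTH MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider minimizing, over a box, a strictly convex essentially smooth function composed with a linear mapping. Luo and Tseng proved that cyclic coordinate descent converges linearly on this problem if the outer function has a positive definite Hessian at the optimum. We determine what can happen without that condition. The iterates must approach the optimal solution set with vanishing steps, and we show that there is no other restriction on their asymptotic motion. Polynomial costs do not restore convergence. There is a single convex polynomial for which every sufficiently slow sequence of optimal solutions is tracked by the iterates from some starting point. There is also a single convex quartic over a box for which it is undecidable whether the iterates from a given rational point converge linearly or tend to infinity. Random selection of the coordinates can diverge as well, whereas the Gauss–Southwell rule converges for every polynomial in the class. The main tool is a construction by which descent on one convex function executes an arbitrary program.

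**KEY WORDS:** Coordinate descent, convergence of iterates, convex polynomials, error bounds, undecidability.

## 1 Introduction

Consider the convex program

$$\text{minimize } f(x)=g(Ex)+\langle q,x\rangle\quad\text{subject to } x\in X, \tag{1.1}$$

where $X$ is a box in $\Re^n$ (possibly all of $\Re^n$), $E$ is an $m\times n$ matrix, and $g:\Re^m\to(-\infty,\infty]$. Duals of linearly constrained strictly convex programs often have this form, and coordinate descent is a standard way to solve them. We assume the following throughout, except in Theorem 4.1.

**Assumption 1.1.**

(a) The effective domain $C_g$ of $g$ is nonempty and open. On $C_g$, the function $g$ is strictly convex and twice continuously differentiable, and it tends to $\infty$ at every boundary point.

(b) The optimal value $f^*$ is finite and the optimal solution set $X^*$ is nonempty.

(c) No column of $E$ is zero.

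A *step* of the coordinate descent method minimizes $f$ over $X$ in one coordinate, with the others held fixed. Under Assumption 1.1 the minimizer exists and is unique. A *sweep* of the cyclic method takes one step in each coordinate, in a fixed order.

Since $X^*$ may be unbounded, convergence of the iterates is a delicate matter. Luo and Tseng [LuT92a], [LuT92b] proved that they converge linearly, under both the cyclic and the Gauss–Southwell rule, if

$$\nabla^2g(Ex^*)\ \text{ is positive definite for } x^*\in X^*. \tag{1.2}$$

Some curvature is plainly needed for a linear rate. It is much less clear that it is needed for convergence. Without (1.2), the cost still tends to $f^*$, the images of the iterates under $E$ still converge, and the steps still vanish. One might expect the iterates to converge too, at least when $g$ is a polynomial.

Earlier counterexamples do not decide this. Powell's [Pow73] are nonconvex. Voráček and Werner [VoW24] obtain cycling from a tie-breaking rule among nonunique minimizers. The closest result is due to Bolte and Pauwels [BoP22], who interpolate an infinite family of level sets to construct a $C^k$ convex function in the plane on which the method does not converge. That function does not have the form required by Assumption 1.1, and it relies on oscillations that a polynomial cannot have. On the positive side, bounded iterates converge for semialgebraic costs if a proximal term is added or the cost is strongly convex in each block [ABRS10], [XuY13].

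We show that, without (1.2), the method is capable of essentially any behavior.

* The iterates can diverge on an explicit unconstrained convex quartic in four variables, from almost every starting point (Theorem 3.1).
* Every sequence with vanishing increments occurs as the asymptotic motion of the iterates along $X^*$, for some $C^\infty$ function $g$ (Theorem 5.1). For each $\theta\in(0,1]$, one *polynomial* produces all sequences with increments $O(r^{-\theta})$ as the starting point varies (Theorem 5.2). Both results match the necessary conditions in Proposition 2.1.
* For one fixed quartic, no algorithm can tell linear convergence from divergence (Theorem 6.1). The degree is the least possible, because a strictly convex polynomial of lower degree is quadratic and satisfies (1.2).

To our knowledge, no example of nonconvergence under Assumption 1.1 was known before.

Section 2 records what remains true without (1.2), and Section 3 gives the explicit quartic. Section 4 turns its mechanism into a general simulation result, which we apply in Section 5 to universality and in Section 6 to undecidability. Section 7 treats the random and Gauss–Southwell rules. Section 8 discusses extensions.

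We write $\|\cdot\|$ for the Euclidean norm, $\phi(x)$ for the distance from $x$ to $X^*$, and $\Delta(x)=f(x)-f^*$. Except in Section 7, $x^r$ is the iterate after $r$ sweeps. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 What Holds Without Curvature

Fix $x^*\in X^*$. Let $t^*=Ex^*$ and $d^*=\nabla f(x^*)$, and let

$$D(t,t')=g(t)-g(t')-\langle\nabla g(t'),t-t'\rangle .$$

Then

$$\Delta(x)=D(Ex,t^*)+\langle d^*,x-x^*\rangle, \tag{2.1}$$

and both terms are nonnegative on $X$. Hence $X^*$ is the polyhedron on which both vanish. By Hoffman's bound [Hof52], the distance to a nonempty polyhedron is at most a constant times the constraint violation, so

$$\phi(x)\le C\big(\|Ex-t^*\|+\langle d^*,x-x^*\rangle\big),\qquad x\in X. \tag{2.2}$$

Along any run started in $X$ with finite cost, $Ex$ stays in the set $\mathcal K=\{t\mid D(t,t^*)\le\Delta(x^0)\}$, a compact convex subset of $C_g$. So $\phi$ is bounded and $\nabla f$ is bounded and Lipschitz continuous along the run. The optimality condition for a step from $x$ to $x^+$ gives

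$$f(x)-f(x^+)\ge D(Ex,Ex^+). \tag{2.3}$$

**Lemma 2.1.** If $g$ is a polynomial of degree $p$, then $D(t,t')\ge c\|t-t'\|^p$ for all $t,t'\in\mathcal K$.

**Proof.** Let $R$ exceed the diameter of $\mathcal K$. For $t'\in\mathcal K$ and a unit vector $e$, the polynomial $P(\lambda)=D(t'+\lambda e,t')$ increases from $0$ on $[0,\infty)$. By compactness, $P(R)\ge c$. For $0<\lambda\le R$, the polynomial $\mu\mapsto P(\lambda\mu)$ has sup norm $P(\lambda)$ on $[0,1]$, so its coefficients are $O(P(\lambda))$. Evaluating it at $\mu=R/\lambda$ gives $P(R)\le C(R/\lambda)^pP(\lambda)$. **Q.E.D.**

The first part of the next result is essentially known (see [Tse91] and [LuT92a, Section 6]).

**Proposition 2.1.** The cyclic method satisfies $\Delta(x^r)\to0$, $Ex^r\to t^*$, $\phi(x^r)\to0$ and $x^{r+1}-x^r\to0$. If $g$ is a polynomial, then $\|x^{r+1}-x^r\|=O(r^{-\theta})$ for some $\theta>0$.

**Proof.** The function $D$ is continuous on $\mathcal K\times\mathcal K$ and positive off the diagonal. So (2.3) and Assumption 1.1(c) show that the steps vanish.

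Let $\bar x$ be the point of $X^*$ nearest to $x^{r+1}$, and let $y^i$ be the point reached in that sweep just after the step in coordinate $i$. Then $\nabla_if(y^i)(x_i^{r+1}-\bar x_i)\le0$. By convexity,

$$\Delta(x^{r+1})\le\sum_i\big(\nabla_if(x^{r+1})-\nabla_if(y^i)\big)(x_i^{r+1}-\bar x_i)\le C\|x^{r+1}-x^r\|.$$

Thus $\Delta(x^r)\to0$, and (2.1) and (2.2) give the other two limits.

If $g$ is a polynomial of degree $p$, then (2.3) and Lemma 2.1 yield

$$\Delta(x^{r+1})^p\le C\|x^{r+1}-x^r\|^p\le C\big(\Delta(x^r)-\Delta(x^{r+1})\big).$$

Summing gives $r\Delta(x^r)^p\le C$, so we may take $\theta=1/p^2$. **Q.E.D.**

By projecting onto $X^*$, we see that every run is asymptotic to a sequence in $X^*$ whose increments vanish, and do so at a power rate if $g$ is a polynomial. Section 5 proves the converse.

## 3 A Divergent Quartic

Let

$$H(u,y)=u^2+u^2y+(u^2+y^2)^2.$$

We have $H_{uu}=2(1+y+2y^2)+12u^2>0$ and

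$$\det\nabla^2H=4u^2(1-6y+24y^2+12u^2)+24y^2(1+y+2y^2),$$

which is positive except at the origin. Hence $H$ is strictly convex, with its minimum at the origin. The function

$$f(x)=H(x_1-x_3,\;x_2+x_4)+x_1^4,\qquad X=\Re^4, \tag{3.1}$$

therefore satisfies Assumption 1.1, and $X^*=\{(0,\lambda,0,-\lambda)\mid\lambda\in\Re\}$.

**Theorem 3.1.** Apply the cyclic method to (3.1), in the order $1,2,3,4$, from any point with $x_3^0\ne0$. Then $x_4^r=-x_2^r\sim\frac14\ln r$.

**Proof.** Write $u=x_1-x_3$ and $y=x_2+x_4$. We have

$$H_u=2u(1+y+2y^2+2u^2),\qquad H_y=u^2(1+4y)+4y^3.$$

So the step in $x_3$ sets $u=0$, and the step in $x_4$ then sets $y=0$. The step in $x_2$ sets $y$ to the root $\omega(u)$ of $H_y=0$, which satisfies

$$\omega(u)\le0,\qquad \omega(u)\sim-(u^2/4)^{1/3}\ \text{ as }u\to0. \tag{3.2}$$

Let $s_r=x_1^r$ and $v_r=s_r-s_{r+1}$. Since $H_u\neq0$ for $u\ne0$, the assumption $x_3^0\neq0$ gives $s_1\ne0$. For $r\ge1$, the sweep starts with $u=y=0$, and the step in $x_1$ produces $u=-v_r$, where

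$$v_r(1+2v_r^2)=2s_{r+1}^3.$$

Thus $s_r$ keeps its sign, $|s_r|$ decreases to $0$, and $s_{r+1}^{-2}-s_r^{-2}\to4$. Hence $s_r^2\sim1/(4r)$ and $v_r^2\sim1/(16r^3)$. By (3.2),

$$x_2^{r+1}-x_2^r=\omega(-v_r)\sim-\frac1{4r}.$$

Summing completes the proof. **Q.E.D.**

## 4 A General Simulation Result

In (3.1), the variable $u$ acts as a *gate*. It is opened by the step in $x_1$ and closed by the step in $x_3$. While it is open, the cost seen by $y$ is changed. With several gates, opened in turn, successive steps can minimize entirely different functions.

The idea is clearest if we drop strict convexity for a moment. The next result also shows that the error bound of [LuT92a] does not, by itself, control the iterates of this method.

**Theorem 4.1.** Let $\Phi$ be a polynomial mapping of a compact box $Z$ into itself. There are a box $X$ and a polynomial $f$, convex on $X$, with the following properties.

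(a) $\phi(x)\le C\|x-[x-\nabla f(x)]^+\|$ for all $x\in X$, where $[\cdot]^+$ is the projection onto $X$.

(b) For each $z^0\in Z$, there is a run of the cyclic method in which every step has a unique minimizer, $\Delta(x^r)\to0$ linearly, and a subvector $z^r$ of $x^r$ satisfies $z^{r+1}=\Phi(z^r)$ for all $r$.

**Proof.** Let $w=(z',z)\in Z\times Z$. Write the assignments $z'\leftarrow\Phi(z)$, $z\leftarrow z'$ coordinate by coordinate as $w_k\leftarrow\Psi_k(w)$, where $\Psi_k$ does not involve $w_k$. For large $M$, each function

$$Q_k(w)=(w_k-\Psi_k(w))^2+M\sum_{i\ne k}w_i^2$$

has a positive definite Hessian on $Z\times Z$. For small $\epsilon>0$, the function $h_k=1+\epsilon Q_k$ then satisfies $1\le h_k\le2$ and $h_k\nabla^2h_k\succeq2\nabla h_k\nabla h_k^T$ there. By the Schur complement test, $u^2h_k(w)$ is convex in $(u,w)$. Take

$$f=\sum_k\big[s_k^2+(s_k-s_k')^2h_k(w)\big],$$

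with $s_k,s_k'$ unrestricted. The optimal solutions are the points with $s=s'=0$, and $f$ is strongly convex in $(s,s')$ uniformly in $w$. This gives (a).

Use the order $s_1,w_1,s_1',s_2,w_2,s_2',\dots$ and start with $s_k=s_k'=1$. The step in $s_k$ multiplies it by $h_k/(1+h_k)\in[\frac12,\frac23]$. Then $s_k\neq s_k'$, while $s_i=s_i'$ for $i\ne k$. So the next step sets $w_k=\Psi_k(w)$, and the one after it sets $s_k'=s_k$. This gives (b). **Q.E.D.**

We now develop a version that satisfies Assumption 1.1. A *program* consists of a vector $w$ of *registers* and a finite list of *instructions*. Each register has range $\Re$ or $[0,\infty)$. Instruction $k$ names a register $w_{i(k)}$ and a nonnegative convex polynomial $Q_k(w)$. All the $Q_k$ are homogeneous of the same even degree $b$, and $w_{i(k)}^b$ has a positive coefficient in $Q_k$. The *ideal effect* of the instruction is to replace $w_{i(k)}$ by the minimizer of $Q_k$ over the range of that register.

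To instruction $k$ we assign three consecutive coordinates $s_k,x_k,s_k'$, and we put $u_k=s_k-s_k'$. Each register is the sum of the coordinates $x_k$ of the instructions that name it. A register with range $[0,\infty)$ will be named only once, so the constraints form a box. For an even integer $a\ge2$, define

$$g=\sum_k\Big[u_k^2+s_k^a+\big(u_k^2+Q_k(w)\big)^2\Big]+\|w\|^{2b}. \tag{4.1}$$

This polynomial in $(s,s',w)$ is convex, because the square of a nonnegative convex function is convex. It is also coercive. A coercive convex polynomial is strictly convex, since a polynomial that is affine on a segment is affine on the whole line. So Assumption 1.1 holds, with $q=0$ and $t^*=0$.

We call $s_k$ a *clock*, and we say that gate $k$ is *closed* if $u_k=0$.

**Lemma 4.1.** Suppose that all gates are closed, $s_k=s>0$, and the registers equal $w$. The steps in $s_k,x_k,s_k'$ act as follows.

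(a) The clock moves to $s^+=s-v$, where $0<v<s$ and

$$2v\big(1+2v^2+2Q_k(w)\big)=a(s^+)^{a-1}. \tag{4.2}$$

(b) The register $w_{i(k)}$ receives a value of size at most $C\|w\|$. This value minimizes $Q_k-e\,w_{i(k)}$ over the range of the register, for some $e$ with

$$|e|\le C\|w\|^{2b-1}/v^2. \tag{4.3}$$

(c) The gate is closed again.

Here $C$ depends only on the program.

**Proof.** The first step minimizes $v^2+(s-v)^a+(v^2+Q_k(w))^2$, which gives (a).

The second step minimizes $2v^2Q_k+P$ in the named register, where $P=\|w\|^{2b}+\sum_jQ_j^2$. Both $Q_k$ and $P$ are homogeneous, with positive leading coefficients in that register. So their separate minimizers have size at most $C\|w\|$, and the minimizer of the sum lies between them. Its optimality condition is the one for $Q_k-e\,w_{i(k)}$, where $e=-\nabla_{i(k)}P/(2v^2)$ is evaluated at the new point. Since $\nabla P$ is homogeneous of degree $2b-1$, (b) follows.

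Finally, the cost is strictly increasing in $|u_k|$, which gives (c). **Q.E.D.**

[The lemma remains true if a further nonnegative convex form of degree $2b$ in $w$ is added to (4.1), since this only changes $P$.]

## 5 Universality of the Cyclic Method

In both theorems of this section, $X=\Re^n$ and, after a permutation of the coordinates,

$$X^*=\{(z,-z,0)\mid z\in\Re^d\}.$$

We say that a run *tracks* a sequence $\{z^r\}$ in $\Re^d$ if $x^r-(z^r,-z^r,0)\to0$.

**Theorem 5.1.** Let $\{z^r\}$ be any sequence in $\Re^d$ with $z^{r+1}-z^r\to0$. There is a problem satisfying Assumption 1.1, with $g$ of class $C^\infty$ on $C_g$, and a run that tracks $\{z^r\}$ while $\Delta(x^r)\to0$ linearly. If $d=1$, only one eigenvalue of $\nabla^2g(t^*)$ is zero.

**Proof.** It suffices to treat $d=1$, since we can add $d$ costs in disjoint variables. Let $\beta_r=z^{r+1}-z^r$. After changing finitely many terms of $\{z^r\}$, we may assume that $|\beta_r|\le\frac12$.

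Let $\chi:\Re\to[0,1]$ be smooth, equal to $1$ on $[0.9,1.1]$, and zero outside $[0.8,1.2]$. For small $\epsilon>0$, put

$$\psi(u)=\sum_{r\ge0}\beta_r\chi(2^ru),\qquad A(u)=\epsilon e^{-1/u^2},\qquad B=A\psi,$$

with $A(0)=0$. Each derivative of $\psi$ grows at most like a power of $1/|u|$. So $A$ and $B$ are smooth and flat at $0$, and they and their first two derivatives are uniformly $O(\epsilon)$.

Choose a smooth, even, strictly convex function $K$ on $(-1,1)$, tending to $\infty$ at $\pm1$, with $K(0)=K''(0)=0$ and

$$K'(|\beta_r|)\le2^{-r}A(2^{-r-1})^2\qquad\text{for all }r. \tag{5.1}$$

To obtain $K$, build $K''$ on $(0,1)$ as a sum of bumps supported away from $0$, plus a barrier term supported in $(\frac12,1)$. Since $\beta_r\to0$, each bump affects only finitely many of the inequalities (5.1). Sufficiently small positive coefficients therefore give both (5.1) and smoothness at $0$.

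Use the coordinates $s,x_2,s',x_4$, in this order. With $u=s'-s$ and $y=x_2+x_4$, let

$$g=s^2+u^2+G^2+K(y),\qquad G=A(u)y-B(u),\qquad |y|<1.$$

To check convexity, take a direction $(\dot u,\dot y)$ and let $\dot G=G_u\dot u+A\dot y$. The second derivative of $G^2$ in this direction is

$$2\dot G^2+2GG_{uu}\dot u^2+4A'\dot u\,G\dot y.$$

Since $G\dot y=(y-\psi)(\dot G-G_u\dot u)$, this is at least

$$2\dot G^2-C\epsilon|\dot u||\dot G|-C\epsilon^2\dot u^2\ \ge\ -\dot u^2$$

for small $\epsilon$. Hence $g$ is strictly convex. Its Hessian in $(s,u,y)$ at the origin is $\mathrm{diag}(2,2,0)$.

Start with $s=s'=2$ and $y=0$. The last two steps of every sweep set $u=0$ and then $y=0$. If sweep $r$ begins with $s=s_r$, its first step produces $u_r$ with $2u_r+B(u_r)B'(u_r)=s_r$. Since $|BB'|\le C\epsilon^2\min\{|u|,u^2\}$, both $u_r$ and $s_{r+1}=s_r-u_r$ equal $\frac12s_r(1+O(\epsilon^2s_r))$. So, for small $\epsilon$, we have $2^ru_r\in[0.9,1.1]$ for all $r$, and $\Delta(x^r)=s_r^2\to0$ linearly.

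The second step minimizes $A(u_r)^2(y-\beta_r)^2+K(y)$. The minimizer lies between $0$ and $\beta_r$, so by (5.1) it is within $2^{-r}$ of $\beta_r$. Hence $x_2^r-z^r$ converges. Shifting $x_2^0$ and $x_4^0$ by opposite amounts makes the limit zero. **Q.E.D.**

In that proof the sequence was built into $g$. A polynomial has no room for it, so we shall store the sequence in the starting point and use a program to read it out. The reading device is the standard symbolic dynamics of an expanding interval map (see [Dev89]).

**Theorem 5.2.** For each $d\ge1$ and $\theta\in(0,1]$, there is an unconstrained problem satisfying Assumption 1.1, with $g$ a polynomial, such that every sequence $\{z^r\}$ in $\Re^d$ with $\|z^{r+1}-z^r\|=O(r^{-\theta})$ is tracked by some run.

**Proof.** We proceed in five steps.

*Step 1: the program.* Choose an even $a\ge4$ with $\alpha=1/(a-2)<\theta$, and let $b=4a$. Let $\psi(\zeta)\in(0,1)$ be the unique root $\eta$ of

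$$\eta(\eta^2+\zeta^2+1)=(1-\eta)^3.$$

The function $\psi$ is smooth and even, and $\psi'(\zeta)\neq0$ for $\zeta\ne0$. Let $I_\pm=\pm[\frac34,\frac54]$. Choose $\Lambda$ so large that

$$\Phi(\zeta)=\Lambda(\psi(\zeta)-\psi(1))$$

satisfies $|\Phi'|\ge10$ on $I_\pm$. Since $\Phi(\pm1)=0$, both images $\Phi(I_\pm)$ contain $[-\frac52,\frac52]$.

The registers are $\sigma$ and $\xi_j,\eta_j,o_j$ for $j=1,\dots,d$, all unrestricted. We put $\xi_{d+1}=\xi_1$. For each $j$ in turn, the program has a *block* of four instructions:

| Register | $Q_k$ | Ideal value when $\sigma>0$ |
|---|---|---|
| $o_j$ | $((o_j-\xi_j)^2+\sigma^2)^{2a}$ | $\xi_j$ |
| $o_j$ | $(o_j^2+\sigma^2)^{2a}$ | $0$ |
| $\eta_j$ | $((\eta_j^2+\xi_j^2+\sigma^2)^2+(\eta_j-\sigma)^4)^{a}$ | $\sigma\psi(\xi_j/\sigma)$ |
| $\xi_{j+1}$ | $((\xi_{j+1}-\Lambda(\eta_j-\psi(1)\sigma))^2+\sigma^2)^{2a}$ | $\Lambda(\eta_j-\psi(1)\sigma)$ |

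The second derivative of each $Q_k$ in its named register is at least $\sigma^{b-2}$.

No instruction names $\sigma$. We make it a coordinate in its own right and treat it as one more clock: we add a coordinate $\sigma'$ and the cost $(\sigma-\sigma')^2+\sigma^a$ to (4.1), and we update $\sigma$ and then $\sigma'$ at the end of each sweep. The resulting $g$ is still a coercive convex polynomial.

Write $o_j=y_j+y_j'$, where $y_j$ and $y_j'$ are the coordinates $x_k$ of the first two instructions of block $j$. The optimal solutions are the points with $y'=-y$ and all other coordinates zero.

*Step 2: accuracy.* Start with every clock and its partner equal to a small $\epsilon>0$, with $\xi_1=\epsilon\zeta_0$, and with the remaining registers zero. Let $\sigma_r$ be the value of $\sigma$ during the instructions of sweep $r\ge0$. For $i=dr+j-1$, let $\zeta_i$ be the value of $\xi_j/\sigma_r$ when block $j$ of that sweep begins. Put

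$$\kappa=\tfrac12a(a-2),\qquad \tau_r=(\epsilon^{2-a}+\kappa r)^{-\alpha}.$$

We claim that the following hold for as long as the blocks begin with $\zeta_i\in I_+\cup I_-$, with constants independent of $\epsilon$:

(i) $\|w\|\le A_0\sigma$ for a constant $A_0$.

(ii) Every clock $s$ satisfies $\frac12\le(s/\tau_r)^{2-a}\le2$ at the start of sweep $r$.

(iii) Every instruction in sweep $r$ is executed with error $O(\tau_r^{a-1})$.

We argue by induction on the steps. Assume (i) and (ii). By (4.2), each gate clock moves according to

$$s-s^+=\tfrac a2(s^+)^{a-1}\big(1+O(\tau_r^{a-2})\big). \tag{5.2}$$

The step in $\sigma$ is taken with all gates closed, and it solves

$$2(\sigma^+-\sigma)+a(\sigma^+)^{a-1}+\nabla_\sigma P=0,$$

with $P$ as in Lemma 4.1. For $\sigma^+\in[\sigma/2,\sigma]$, the last term is $O(\sigma^{2b-1})$. So the left side changes sign on this interval, and $\sigma$ obeys (5.2) too.

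It follows from (5.2) that

$$(s^+)^{2-a}-s^{2-a}=\kappa+O(\tau_r^{a-2}). \tag{5.3}$$

For small $\epsilon$, the right side lies in $[\kappa/2,2\kappa]$, which propagates (ii). Also (5.2) gives $v\ge c\tau_r^{a-1}$. By (4.3) and the bound on second derivatives, the error of an instruction is at most

$$\frac{C\tau_r^{2b-1}}{\tau_r^{2a-2}\,\tau_r^{b-2}}=C\tau_r^{2a+3},$$

which gives (iii).

For small $\epsilon$ these errors are at most $\sigma$. By the table, every value written is then at most $C_1\sigma$ in size, with $C_1$ depending only on $\Lambda$. Every register other than $\sigma$ is rewritten in each sweep, and $\sigma$ falls by less than a factor of $2$ per sweep. So (i) propagates, with $A_0$ depending only on $\Lambda$ and $d$. This proves the claim.

By (iii) and (5.2), whenever $\zeta_0,\dots,\zeta_i\in I_+\cup I_-$, we have

$$|\zeta_{i+1}-\Phi(\zeta_i)|\le C\tau_r^{a-2},\qquad r=\lfloor i/d\rfloor. \tag{5.4}$$

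We now fix $\epsilon$ so small that the right side is always at most $1$.

*Step 3: every itinerary occurs.* Let $\gamma=(\gamma_0,\gamma_1,\dots)$ be any sequence of signs. We construct nested compact intervals $J_0\supseteq J_1\supseteq\cdots$ such that $\zeta_i$, as a function of $\zeta_0$, maps $J_i$ onto $I_{\gamma_i}$.

Take $J_0=I_{\gamma_0}$. Given $J_i$, the function $\zeta_{i+1}$ is continuous on it, since the minimizer in each step depends continuously on the current point. By (5.4), its range contains $[-\frac32,\frac32]$. So it maps some compact subinterval $J_{i+1}$ onto $I_{\gamma_{i+1}}$. Any $\zeta_0\in\bigcap_iJ_i$ gives a run with $\zeta_i\in I_{\gamma_i}$ for all $i$.

The same argument gives an exact orbit $\bar\zeta_i(\gamma)\in I_{\gamma_i}$ of $\Phi$. Since $|\Phi'|\ge10$ on $I_\pm$, this orbit is unique, and

$$|\bar\zeta_i(\gamma)-\bar\zeta_i(\gamma')|\le3\cdot10^{-(l-i)}\qquad(i\le l) \tag{5.5}$$

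whenever $\gamma$ and $\gamma'$ agree at all indices below $l$. For the same reason, (5.4) gives

$$|\zeta_i-\bar\zeta_i(\gamma)|\le\tfrac1{10}\big(|\zeta_{i+1}-\bar\zeta_{i+1}(\gamma)|+C\tau_r^{a-2}\big).$$

Iterating, we obtain $\zeta_i-\bar\zeta_i(\gamma)=O(\tau_r^{a-2})$.

*Step 4: the output.* Along this run, all clocks and registers tend to zero. Summing (5.3) gives $\sigma_r^{2-a}=\tau_r^{2-a}+O(\ln r)$, so

$$\sigma_r-\tau_r=O(r^{-1-\alpha}\ln r).$$

In sweep $r$, the first instruction of block $j$ moves $o_j$ from $O(\tau_r^{a-1})$ to $\xi_j+O(\tau_r^{a-1})$, and it does so by changing $y_j$. Therefore

$$y_j^{r+1}-y_j^r=\tau_r\,\bar\zeta_{dr+j-1}(\gamma)+O(r^{-1-\alpha}\ln r). \tag{5.6}$$

The error terms are summable.

*Step 5: choosing the itinerary.* Define

$$e_j^R(\gamma)=\sum_{r<R}\tau_r\,\bar\zeta_{dr+j-1}(\gamma)-z_j^R.$$

We choose the signs in order. To choose $\gamma_{dR+j-1}$, complete the signs already chosen with plus signs, evaluate $e_j^R$ on this completion, and take the sign opposite to the result (either sign if the result is zero). By (5.5), that result differs from the final $e_j^R(\gamma)$ by at most

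$$3\sum_{r<R}\tau_r10^{-(R-r)},$$

which tends to zero.

Fix $\delta>0$. Since $\alpha<\theta$, we have $z_j^{R+1}-z_j^R=o(\tau_R)$. So, for all large $R$, the error $e_j^R$ changes by less than $\delta$ in one sweep. Moreover, if $|e_j^R|>\delta$, it moves toward zero by at least $\tau_R/2$. Since $\sum_R\tau_R=\infty$, the error enters $[-\delta,\delta]$ and afterwards stays in $[-2\delta,2\delta]$. Hence $e_j^R\to0$.

By (5.6), $y^r-z^r$ converges. Shifting $y^0$ and $y'^0$ by opposite vectors leaves all registers unchanged and makes the limit zero. Since $y^r+y'^r$ and all other coordinates tend to zero, the run tracks $\{z^r\}$. **Q.E.D.**

**Corollary 5.1.** For the polynomial of Theorem 5.2, every nonempty compact connected subset of $X^*$ is the set of limit points of a bounded run.

**Proof.** In a compact connected set, any two points can be joined by a finite chain with arbitrarily short links. So the set contains a sequence whose consecutive distances vanish and whose every tail is dense in it. Join consecutive terms by segments, and traverse the segments with steps of length at most $r^{-\theta}$. This is possible because $\sum r^{-\theta}=\infty$. Now apply Theorem 5.2. **Q.E.D.**

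A bounded run is unchanged if $\Re^n$ is replaced by a sufficiently large compact box. Thus convexity, a polynomial cost, compactness and uniqueness of all coordinate minimizers together do not imply convergence. In particular, the proximal term or blockwise strong convexity in [ABRS10] and [XuY13] cannot be replaced by blockwise strict convexity.

## 6 Undecidability for a Convex Quartic

A two-counter machine has states $1,\dots,L$ and two counters with nonnegative integer values. Each state other than $L$ either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and on the outcome of the test. The machine halts when it reaches state $L$, which we treat as absorbing.

By Minsky [Min67], there is a fixed machine $\mathcal M$ for which it is undecidable, given $\nu$, whether $\mathcal M$ halts when started in state $1$ with counters $(\nu,0)$. Simulating machines by piecewise linear maps is a standard technique [KCG94], [SiS95]. What is new below is that the simulation is carried out by descent on a convex function.

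**Theorem 6.1.** There are a problem satisfying Assumption 1.1, with $g$ a quartic polynomial and all data rational, and a computable sequence of rational starting points $x^0(\nu)$, such that the cyclic method started at $x^0(\nu)$ behaves as follows.

(a) If $\mathcal M$ does not halt on input $\nu$, then $x^r$ converges linearly to an optimal solution.

(b) If $\mathcal M$ halts on input $\nu$, then $\|x^r\|\to\infty$, and $\Delta(x^r)\ge c/r^2$ for some $c>0$ and all large $r$.

Consequently, convergence of the iterates, boundedness of the iterates, and linear convergence of the cost are all undecidable for this problem.

**Proof.** *Step 1: the program.* We take $a=b=2$ in (4.1). Each instruction has $Q_k=(w_{i(k)}-\ell_k(w))^2$, where $\ell_k$ is a rational linear form not involving $w_{i(k)}$. Its ideal value is $\ell_k(w)$ or $\max\{0,\ell_k(w)\}$, according to the range of the register.

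The *main* registers are a scale $\sigma$, state registers $z_1,\dots,z_L$, and counters $c_1,c_2$. They represent a configuration of $\mathcal M$ when $z/\sigma$ is the unit vector of its state and $(c_1,c_2)/\sigma$ gives its counters. Every intermediate quantity has its own scratch register, which is written before any form $\ell_k$ reads it.

The first instruction is

$$h\leftarrow\max\{0,z_L-\sigma/2\}.$$

Next, the program evaluates

$$S(\lambda)=\max\{0,2\lambda-\sigma/2\}-\max\{0,2\lambda-3\sigma/2\}$$

at every $z_l$ and $c_j$. For $\sigma>0$, this equals $0$ if $\lambda\le\sigma/4$ and $\sigma$ if $\lambda\ge3\sigma/4$.

The program then forms an indicator for each transition. If state $l$ has only one transition, its indicator is $S(z_l)$. If state $l$ tests counter $j$, the indicator of the positive outcome is $\max\{0,S(z_l)+S(c_j)-\sigma\}$, and that of the zero outcome is $S(z_l)$ minus this.

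The new $z_l$ is the sum of the indicators of the transitions into state $l$. The new $c_j$ is $c_j$ plus the indicators of its increments, minus those of its decrements. These values and $\sigma$ are divided by $4$, stored in scratch registers, and finally copied to the main registers.

Suppose that $\sigma>0$ and that $(z,c_1,c_2)/\sigma$ is within $\frac14$ of a configuration in the sup norm. Then an ideal pass divides $\sigma$ by $4$ and performs one move of $\mathcal M$. It removes the error in $z/\sigma$ and leaves the error in each $c_j/\sigma$ unchanged.

To the cost (4.1) of this program we add

$$H(y_1-y_3,\;y_2+y_4)+y_1^4+(y_1-h)^4, \tag{6.1}$$

with $H$ from Section 3. The four new coordinates are unrestricted and are updated in order at the end of each sweep. The total is a coercive convex quartic in the clocks, their partners, the registers, $y_1$, $y_3$ and $y_2+y_4$. So Assumption 1.1 holds, with $t^*=0$.

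Let $\epsilon=\epsilon_0/(\nu+1)^2$, where $\epsilon_0>0$ is a small rational number independent of $\nu$. At $x^0(\nu)$, all clocks and their partners equal $\frac12$, the main registers represent the initial configuration with $\sigma=\epsilon$, and everything else is zero.

*Step 2: accuracy.* As long as $y=0$, the term (6.1) only adds $h^4$ to the cost of the registers, so Lemma 4.1 applies.

While $\|w\|$ is small, (4.2) reads $s^+=\lambda v$ with $\lambda\in[1,2]$. Thus $s^+\in[s/2,2s/3]$ and $v\ge s/3$. In sweep $r$ we therefore have $v\ge2^{-r}/6$. By Lemma 4.1(b), each instruction acts as if $\ell_k(w)$ were perturbed by at most $C4^r\|w^r\|^3$, where $w^r$ is the register vector at the start of the sweep. Since the ideal instructions are Lipschitz continuous, the outcome of the whole pass has an error of the same order.

Put $N_r=\nu+r+1$. We claim that, as long as $y^r=0$:

(i) $\frac12\le4^r\sigma_r/\epsilon\le2$.

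(ii) $(z,c_1,c_2)/\sigma$ is within $\frac14$ of the configuration of $\mathcal M$ after $r$ moves.

(iii) $\|w^r\|\le A_0\,\epsilon\,4^{-r}N_r$ for a constant $A_0$.

These hold for $r=0$ if $A_0\ge2$. Assume them up to $r$. Then $\|w\|=O(\epsilon_0)$ throughout sweep $r$, and the error of the pass is at most

$$\delta_r\,\epsilon\,4^{-r},\qquad\text{where }\ \delta_r=CA_0^3\,\epsilon^2\,4^{-r}N_r^3 .$$

We have

$$\sum_r\delta_rN_r\le CA_0^3\,\epsilon^2(\nu+1)^4=CA_0^3\,\epsilon_0^2. \tag{6.2}$$

The ideal outcome depends only on the main registers. By (i) and (ii), its norm is at most $C_0\epsilon4^{-r}N_r$, with $C_0$ independent of $A_0$. So (iii) propagates with $A_0=4(C_0+1)$, provided that $\delta_r\le1$.

In one sweep, $4^r\sigma_r$ changes by a factor $1+O(\delta_r)$, and the error in (ii) increases by $O(\delta_rN_r)$. By (6.2), both (i) and (ii) propagate if $\epsilon_0$ is small enough. This proves the claim.

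By (ii), the form $z_L-\sigma/2$ is at most $-\sigma/4$ before the machine halts, and at least $\sigma/4$ when it first reaches state $L$. The perturbation of this form is less than $\sigma/4$. So $h$ is *exactly* zero before halting, and it is positive in the first sweep that starts in state $L$. While $h=0$, the vector $y$ stays at zero.

If $\mathcal M$ never halts, then $y^r=0$ for all $r$, the clocks are at most $(2/3)^r$, and (iii) holds forever. This proves (a).

*Step 3: after halting.* From now on, the only fact we use about the program is the constraint $h\ge0$.

As in Section 3, every sweep ends with $y_3=y_1$ and $y_2+y_4=0$. Write $\rho_r=y_1^r$ and $v_r=\rho_r-\rho_{r+1}$. The step in $y_1$ minimizes

$$(y_1-\rho_r)^2+(y_1-\rho_r)^4+y_1^4+(y_1-h)^4.$$

The derivative at $y_1=0$ is $-2\rho_r-4\rho_r^3-4h^3$. So $\rho_r$ becomes positive as soon as $h>0$, and it stays positive. The optimality condition then gives

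$$2v_r+4v_r^3=4\rho_{r+1}^3+4(\rho_{r+1}-h)^3\le8\rho_{r+1}^3,$$

so that $v_r\le4\rho_{r+1}^3$. Hence

$$\rho_{r+1}^{-2}-\rho_r^{-2}\le2v_r/\rho_{r+1}^3\le8,$$

and $\Delta(x^r)\ge\rho_r^4\ge c/r^2$ for all large $r$.

Also, whenever $v_r>0$,

$$\ln(\rho_r/\rho_{r+1})\le v_r/\rho_{r+1}\le(4v_r^2)^{1/3}.$$

By Proposition 2.1, $\rho_r\to0$. Therefore $\sum_r|v_r|^{2/3}=\infty$, while $v_r\to0$. In sweep $r$, the coordinate $y_2$ changes by $\omega(-v_r)$. By (3.2), $y_2^r\to-\infty$. This proves (b). **Q.E.D.**

## 7 The Random and Gauss–Southwell Rules

In this section, $x^r$ denotes the iterate after $r$ *steps*. We first show that randomization does not prevent divergence.

**Theorem 7.1.** In (3.1), replace $H$ by

$$\tilde H(u,y)=u^2(4+y+y^2)+u^4+y^8.$$

Then Assumption 1.1 holds. If the method starts at $(1,0,1,0)$ and the coordinates are chosen independently and uniformly, then the iterates are almost surely unbounded.

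**Proof.** We have $\tilde H_{uu}>0$ and

$$\det\nabla^2\tilde H=12u^2(1-y-y^2+56y^6)+24u^4+112y^6(4+y+y^2).$$

The first bracket is at least $\frac14$ if $|y|\le\frac12$. Otherwise $56y^6\ge3y^2\ge|y|+y^2$, so the bracket is again positive. Hence $\tilde H$ is strictly convex.

A step in $x_2$ or $x_4$ sets $y$ to the root of $u^2(1+2y)+8y^7=0$. So $y$ stays in $[-\frac12,0]$, and this root satisfies $|y|\ge c|u|^{2/7}$ for $|u|\le1$.

A step in $x_1$ gives $x_1=x_3-v$, where $v\,(2(4+y+y^2)+4v^2)=4x_1^3$. A step in $x_3$ gives $x_3=x_1$. Thus $0<x_1\le x_3\le1$ at all times, and $cx_3^3\le v\le x_1^3$ after each step in $x_1$. It follows that $x_3^{-2}$ increases by at most $2$ per step, so $x_3^r\ge(1+2r)^{-1/2}$.

Divide the steps into consecutive groups of four. If the $i$-th group uses the coordinates $1,2,3,4$ in this order, its last step changes $y$ by at least $c\,i^{-3/7}$. These events are independent and have probability $4^{-4}$. Since $\sum i^{-6/7}=\infty$, the squared changes of $y$ almost surely have an infinite sum.

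Now condition on which of the classes $\{1\},\{3\},\{2,4\}$ is chosen at each step. This determines all changes of $y$. The changes of $x_2-x_4$ are these same numbers with independent fair signs. A series with independent fair signs and an infinite sum of squares almost surely has unbounded partial sums. **Q.E.D.**

The Gauss–Southwell rule behaves differently. Let

$$R_j(x)=|x_j-[x_j-\nabla_jf(x)]_j^+|,\qquad R(x)=\max_jR_j(x),$$

where $[\cdot]_j^+$ is the projection onto the $j$-th side of $X$. The rule selects a coordinate $i$ with $R_i(x^r)\ge\beta R(x^r)$, for a fixed $\beta\in(0,1]$. The proof below combines the identification of active bounds in [LuT92a] with the Łojasiewicz length argument of [AMA05].

**Theorem 7.2.** If $g$ is a polynomial, then the Gauss–Southwell iterates satisfy $\sum_r\|x^{r+1}-x^r\|<\infty$ and converge to an optimal solution.

**Proof.** Let $p$ be the degree of $g$, and write $\Delta_r=\Delta(x^r)$. The steps vanish by (2.3). The selected residual is zero after each step, and the $R_j$ are Lipschitz continuous along the run, so $R(x^r)\to0$.

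Let $\bar x$ be the point of $X^*$ nearest to $x\in X$. The variational inequality for the projection $[\cdot]_j^+$ gives

$$\nabla_jf(x)(x_j-\bar x_j)\le R_j(x)\big(|\nabla_jf(x)|+|x_j-\bar x_j|\big). \tag{7.1}$$

The left sides sum to at least $\Delta(x)$. Hence $\Delta_r\to0$ and $\nabla f(x^r)\to d^*$.

Suppose that $d_j^*\neq0$. Then all optimal solutions have $x_j$ at the same bound, and $x_j^r$ tends to that bound. Any sufficiently late step in coordinate $j$ ends exactly at the bound. If there is no late step in coordinate $j$, then $x_j^r$ is eventually constant and so equals the bound anyway.

For large $r$, these coordinates therefore contribute nothing to the left side of (7.1), and the last term of (2.1) vanishes. By (2.2) and Lemma 2.1, for every other coordinate,

$$|\nabla_jf(x^r)|+\phi(x^r)\le C\|Ex^r-t^*\|\le C\Delta_r^{1/p}.$$

Summing (7.1) now gives $R(x^r)\ge c\,\Delta_r^{1-1/p}$.

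Let $i$ be the selected coordinate. The polynomial

$$\lambda\mapsto f(x^r)-f\big(x^r+\lambda(x^{r+1}-x^r)\big)$$

has degree at most $p$ and sup norm $\Delta_r-\Delta_{r+1}$ on $[0,1]$. Its derivative at $0$ is thus at most $C(\Delta_r-\Delta_{r+1})$. That derivative is $|\nabla_if(x^r)|\,\|x^{r+1}-x^r\|$, and $|\nabla_if(x^r)|\ge\beta R(x^r)$. So, unless $x^r$ is already optimal,

$$\|x^{r+1}-x^r\|\le C\,\frac{\Delta_r-\Delta_{r+1}}{\Delta_r^{1-1/p}}\le Cp\,\big(\Delta_r^{1/p}-\Delta_{r+1}^{1/p}\big).$$

The right side telescopes. **Q.E.D.**

## 8 Conclusion and Extensions

Under the curvature condition (1.2), cyclic coordinate descent converges linearly. Without it, the elementary restrictions of Proposition 2.1 are the only ones on the asymptotic motion of the iterates along $X^*$. Already for quartics, no computable condition on the problem and the starting point is both necessary and sufficient for convergence. The cyclic and Gauss–Southwell rules, which have the same guarantee under (1.2), behave in opposite ways on polynomials.

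Two questions remain. First, Theorem 6.1 uses sign constraints, whereas Theorems 3.1 and 5.2 do not. We do not know whether convergence is undecidable for unconstrained convex polynomials. Second, Theorem 6.1 concerns a given starting point. It does not settle whether one can decide that the method converges from *every* starting point of a given problem.
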